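\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\spnewtheorem{clm}{Claim}{\itshape}{\rmfamily}

\begin{document}

\title{Minimum-Congestion Stable Allocation with Ranked Bundles and Limited Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a stable allocation problem, jobs are assigned to capacitated machines according to ranked preference lists. Cseh and Dean showed that if every job must go to a single machine, then total congestion (load in excess of capacity) can be minimized in linear time. They use a strict notion of stability, in which any amount of room lets a machine block. Keeping this kind of stability, we strengthen their theorem in three ways. First, each job may rank an arbitrary explicit list of bundles, each spread over any number of machines, provided that better bundles are never smaller. The time remains linear, and the minimum is taken over all stable assignments, however overloaded. Second, if each job $j$ may be cut into at most $k(j)$ pieces of any real sizes at least $\ell(j)$, we minimize total congestion in $O(|E|\log|V|)$ time, and no machine is overloaded by more than one piece. Third, for lists as in the first result, of total length $N$ and with integer data, we find a cheapest stable assignment of congestion at most $K$ in $O(N^{K+3})$ time. Under the Exponential Time Hypothesis the exponent must be linear in $K$. Minimizing congestion becomes NP-hard if the condition on bundle sizes is dropped or if machines are weighted.
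\end{abstract}

\section{Introduction}

Let $G=(V=J\cup M,E)$ be a bipartite graph of jobs and machines, where job $j$ has size $q(j)$ and machine $m$ has capacity $q(m)$. An assignment $x:E\to\mathbb{R}_{\ge0}$ distributes the jobs over the machines, and $x(m)$ denotes the load of $m$. Both sides rank their options, and we want an assignment that is \emph{stable} with respect to these rankings. If jobs can be cut freely, there is always one that respects the capacities \cite{BB}. If they cannot, stability may force some machines to be overloaded. We then wish to minimize the \emph{total congestion}
\[
\gamma(x)=\sum_{m\in M}\max\{0,\;x(m)-q(m)\}.
\]

Cseh and Dean \cite{CD}, building on \cite{DGI}, solved this problem for \emph{unsplit} assignments, which place each assigned job on one machine. They call an assignment \emph{relaxed} if each machine falls below its capacity once its worst job is removed. Their main theorem computes, in $O(|E|)$ time, a stable assignment of least total congestion among the relaxed unsplit ones. In particular, it decides whether congestion can be avoided.

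Many jobs are neither freely divisible nor indivisible. A job may tolerate only a few pieces, as in $k$-splittable flow \cite{BKS}, or have a minimum batch size, or consist of indivisible tasks. A couple may accept only certain pairs of hospitals. Such constraints create complementarities, since an offer from one machine can change what the job needs from another. We show that total congestion can still be minimized exactly.
\begin{itemize}
\item Suppose that each job ranks an explicit list of bundles in any order in which better bundles are never smaller. Then a stable assignment of minimum total congestion can be found in linear time (Theorem~\ref{thm:main}). The minimum is over all stable assignments, relaxed or not. For unsplit jobs we recover the assignment and the running time of \cite{CD}.
\item Suppose that job $j$ may be cut into at most $k(j)$ pieces, each of size at least $\ell(j)$, so that it may have a continuum of bundles. Then the minimum is attained by a relaxed assignment, computable in $O(|E|\log|V|)$ time (Theorem~\ref{thm:split}). The extreme cases are the problem of \cite{CD} and stable allocation without edge capacities, where we match the bound of Dean and Munshi \cite{DM}.
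\item For lists as in the first item, of total length $N$ and with integer data, arbitrary bundle costs can be minimized over the stable assignments of congestion at most $K$ in $O(N^{K+3})$ time (Theorem~\ref{thm:cost}). This is new for unsplit jobs as well.
\end{itemize}
Theorem~\ref{thm:hard} marks the limits of these results. The size condition cannot be dropped, the congestion cannot be weighted, and under the Exponential Time Hypothesis (ETH) the exponent cannot be made $o(K)$.

As in \cite{CD}, tractability comes from a strict notion of stability: a single machine with any amount of room can block, even if the job's move needs more room or further machines. Under the conventional, weaker notions, the existence of a feasible stable assignment is NP-complete for jobs with sizes \cite{MM} and for couples \cite{Ronn}. Later work has mostly studied such weaker notions \cite{BKLN} or worst-case bounds on capacity violation \cite{KI,NV}. For couples, changing each capacity by at most one always restores conventional stability \cite{WXB}, but finding such a solution is PPAD-hard \cite{Csaji}, and minimum changes are computed in \cite{WXB} by integer programming. Optimal capacity changes have also been studied for agents of unit size \cite{CC,Glitzner}. We know of no earlier polynomial algorithm for minimum total congestion with general bundles or with limited splitting.

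Several of our tools are borrowed. The idea that the solution worst for the jobs is the least congested is from \cite{CD}. The monotonicity argument of Section~\ref{sec:bundles} follows the fixed-point approach to stability \cite{AG,Fleiner,HM}, and the algorithm there has the form of Garg's lattice-linear search \cite{Garg}. Augmentation along proposal and refusal edges with dynamic trees is from \cite{DM}. Optimization over a lattice of stable solutions by a minimum cut is from \cite{ILG}. What we add is a way to apply these tools to jobs with complementarities, the split and merge rules of Section~\ref{sec:split}, and a decomposition of the stable assignments into distributive lattices.

\section{Background and Preliminaries}

\subsection{Stable Allocation Problems with Bundles}

\noindent{\bf Machines.} The graph $G$ has no isolated vertices and may have parallel edges. We write $E(v)$ for the edges at $v$. Each machine $m$ ranks $E(m)$ strictly. For $z\in\mathbb{R}^E_{\ge0}$ and $e\in E(m)$, let $z({>}e)$ be the sum of $z$ over the edges that $m$ prefers to $e$, and let $z({\ge}e)=z({>}e)+z(e)$. The sum of the entries of a vector $z$ is $|z|$.

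\smallskip\noindent{\bf Jobs.} Each job $j$ has a set $\mathcal B_j\subseteq\mathbb{R}^{E(j)}_{\ge0}$ of \emph{bundles}. It is totally ordered by the preference relation $\prec$, and the zero vector is its worst member. The set is finite unless it comes from a splitting rule, as defined below. Except in Theorem~\ref{thm:hard}(c), we assume that the instance is \emph{size-monotone}:
\[
y\prec y'\quad\Longrightarrow\quad |y|\le|y'|\qquad\text{for all } j\in J \text{ and } y,y'\in\mathcal B_j.
\]
This holds, for example, when all nonzero bundles of a job have the same size. An \emph{assignment} $x$ selects a bundle $x_j\in\mathcal B_j$ for each job. We write $x\preceq x'$ if $x_j\preceq x'_j$ for all $j$. When the bundles are listed explicitly, the input length is
\[
N=|V|+|E|+\sum_{j\in J}\sum_{y\in\mathcal B_j}\bigl(1+|\mathrm{supp}\,y|\bigr).
\]
Running times count arithmetic operations and comparisons.

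\smallskip\noindent{\bf Stability.} The \emph{request} $\hat y$ of a bundle $y\in\mathcal B_j$ is given by
\[
\hat y(e)=\max\{y'(e): y'\in\mathcal B_j,\ y'\succeq y\}.
\]
The requests of all jobs in an assignment $x$ form a vector $\hat x\ge x$. An edge $e$ is \emph{open} if $\hat x(e)>x(e)$, that is, if some better bundle puts more on $e$. Otherwise it is \emph{closed}. An open edge $e\in E(m)$ \emph{blocks} $x$ if $x({\ge}e)<q(m)$, and $x$ is \emph{stable} if no edge blocks it.

A stable assignment $x$ is \emph{job-pessimal} if $x\preceq x'$ for every stable $x'$. An assignment is \emph{relaxed} if $x({>}e)<q(m)$ for every $e\in E(m)$ with $x(e)>0$.

\subsection{Special Cases}

\noindent{\bf Unsplit Jobs.} Here each nonzero bundle puts $q(j)$ on one edge. The open edges of $j$ are those it prefers to its current position, so ``stable'' and ``relaxed'' mean exactly what they do in \cite{CD}. Moreover, $N=O(|E|)$.

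\smallskip\noindent{\bf Couples.} A couple is a single job with one edge for each partner and each hospital acceptable to that partner. Its bundles are its acceptable pairs of positions. Any ranking is size-monotone as long as it puts pairs that employ both partners above pairs that employ one. Stability says that if a better pair would move a partner to hospital $h$, then $h$ is full of applicants it prefers to that partner.

\smallskip\noindent{\bf Splitting Rules.} A \emph{splitting rule} for $j$ is a nonempty family of finite multisets of positive numbers, called \emph{pieces}. Each multiset sums to $q(j)$, and the family is closed under replacing two pieces by their sum. Piece limits, minimum piece sizes and indivisible tasks all give such rules.

In this setting $G$ is simple and $j$ ranks its edges strictly. As in \cite{CD}, we append to its list an edge to a dummy machine of unlimited capacity. A bundle places the pieces of one permitted multiset on distinct edges. A piece on the dummy edge is the unassigned part of $j$; it counts as a piece, but not towards $|y|$, and the dummy edge is not in $E$. The job compares two bundles on the worst edge where they differ, and prefers the one with less on that edge. The dummy edge is compared first, so this order is size-monotone.

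The \emph{refusal edge} $r(j)$ is the worst edge carrying a piece of $j$. Placing all of $j$ on an edge better than $r(j)$ gives a better bundle, and no better bundle puts more on $r(j)$ or on a worse edge. Hence \emph{the open edges of $j$ are exactly those it prefers to $r(j)$}. The request is $q(j)$ on these edges and equals $x$ on the others. This is the usual blocking condition of stable allocation \cite{BB}.

\section{Job-Pessimal Stable Assignments}\label{sec:bundles}

This section proves the following.

\begin{theorem}\label{thm:main}
Every size-monotone instance with explicitly listed bundles has a job-pessimal stable assignment $x^*$. It can be computed in $O(N)$ time, and $\gamma(x^*)\le\gamma(x)$ for every stable assignment $x$.
\end{theorem}

The bundles of a job may vary erratically as it moves up its list, but its request only decreases. We therefore let the machines respond to requests. For $z\ge0$ and $e\in E(m)$, put
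\[
C(z)(e)=\min\bigl\{z(e),\ \max\{0,\,q(m)-z({>}e)\}\bigr\}.
\]
Thus $m$ accepts $z$ in order of preference until it is full, and its accepted total is $\min\{z(m),q(m)\}$. The \emph{surplus} of an assignment $x$, and its total, are
\[
\sigma(x)=x-C(\hat x),\qquad \Phi(x)=\sum_{e\in E}\sigma(x)(e).
\]
The next lemma also covers infinite splitting rules.

\begin{lemma}\label{lem:surplus}
Let $x$ and $x'$ be assignments.
\begin{enumerate}
\item[(a)] $x$ is stable if and only if $\sigma(x)\ge0$, and in that case $\Phi(x)=\gamma(x)$.
\item[(b)] If $x\preceq x'$ and $x_j=x'_j$, then $\sigma(x')\le\sigma(x)$ on $E(j)$.
\item[(c)] If $x\preceq x'$, then $\Phi(x)\le\Phi(x')$.
\end{enumerate}
In particular, a job-pessimal stable assignment has minimum total congestion among all stable assignments.
\end{lemma}

\begin{proof}
For (a), fix a machine $m$. If it has no open edge, then $\hat x=x$ on $E(m)$. No edge at $m$ blocks, and the surplus on $E(m)$ is nonnegative with sum $\max\{0,x(m)-q(m)\}$.

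Otherwise let $e$ be the best open edge at $m$, so that $\hat x=x$ on all better edges. If $x({\ge}e)<q(m)$, then $e$ blocks. Both terms of the minimum defining $C(\hat x)(e)$ then exceed $x(e)$, so $\sigma(x)(e)<0$. If $x({\ge}e)\ge q(m)$, then no edge at $m$ blocks. In this case $C(\hat x)$ is at most $x$ on $e$ and on the better edges, and is zero on the worse ones. It sums to $q(m)$, so the surplus at $m$ is nonnegative with sum $x(m)-q(m)$. This proves (a).

If $x\preceq x'$, then $\hat x'\le\hat x$. Under the hypothesis of (b), the two requests agree on $E(j)$. Hence $C(\hat x')\ge C(\hat x)$ on $E(j)$, which gives (b). For (c), size-monotonicity gives $|x|\le|x'|$, while $\hat x'\le\hat x$ gives $|C(\hat x')|\le|C(\hat x)|$. The last statement follows from (a) and (c).\qed
\end{proof}

\subsection{The Ascending Algorithm}

The algorithm in Figure~\ref{fig:asc} takes a starting assignment $x^0$ and a target vector $s\ge0$. Theorem~\ref{thm:main} needs only $x^0=0$ and $s=0$. The general form is used in Section~\ref{sec:cost}.

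\begin{figure}[t]
\begin{algorithmic}[1]
\State $x:=x^0$
\While{some job $j$ has an edge $e$ with $\sigma(x)(e)<s(e)$}
 \If{$x_j$ is the best bundle of $j$}
  \State \Return failure
 \EndIf
 \State replace $x_j$ by the next better bundle of $j$
\EndWhile
\State \Return $x$
\end{algorithmic}
\caption{The ascending algorithm.}\label{fig:asc}
\end{figure}

\begin{clm}\label{cl:least}
If some assignment $x'\succeq x^0$ has $\sigma(x')\ge s$, then the algorithm returns the least such assignment.
\end{clm}

\begin{proof}
Fix such an $x'$. We show that $x\preceq x'$ throughout. Suppose that this holds when $j$ and $e$ are selected. If $x_j=x'_j$, then Lemma~\ref{lem:surplus}(b) gives $\sigma(x')(e)\le\sigma(x)(e)<s(e)$, a contradiction. So $x_j\prec x'_j$. The algorithm therefore does not fail, and $x\preceq x'$ still holds after the step. The lists are finite, so the algorithm stops, and then $\sigma(x)\ge s$.\qed
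\end{proof}

\begin{clm}
The algorithm can be implemented in $O(N)$ time.
\end{clm}

\begin{proof}
Let $y^+$ be the successor of a bundle $y$. Then $\hat y$ is the coordinatewise maximum of $y$ and the request of $y^+$, so the two requests differ only on $\mathrm{supp}\,y$. One sweep through each list, from best to worst, records all these differences. A step from $y$ to $y^+$ changes $x$ and $\hat x$ only on $\mathrm{supp}\,y\cup\mathrm{supp}\,y^+$, so there are $O(N)$ changes in total.

Each machine $m$ keeps a pointer to its best edge $f$ with $\hat x({\ge}f)>q(m)$, or to the end of its list if there is none. It also keeps the sum of $\hat x$ before the pointer. The vector $C(\hat x)$ equals $\hat x$ before the pointer, equals $q(m)-\hat x({>}f)$ at the pointer, and is zero after it. Since $\hat x$ only decreases, the pointer only advances. Lowering one entry of $\hat x$ changes $C(\hat x)$ only on that edge and on the edges from the old pointer position to the new one. This again amounts to $O(N)$ changes in total.

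We keep a list of edges to be tested in line 2, initially all of $E$. After each step we add the selected edge and every edge whose values changed. Each test takes constant time.\qed
\end{proof}

The assignment that gives every job its best bundle has no open edge, so it is stable. The two claims with $x^0=0$ and $s=0$, together with Lemma~\ref{lem:surplus}, now prove Theorem~\ref{thm:main}.

\subsection{Properties of the Job-Pessimal Solution}

For arbitrary bundles, $x^*$ need not be relaxed, since an offer on one edge can push a job onto other machines that are already full. Splitting rules exclude this.

\begin{lemma}\label{lem:relaxed}
If every job follows a splitting rule, then a job-pessimal stable assignment $x$ is relaxed.
\end{lemma}

\begin{proof}
Suppose that $e=jm$ has $x(e)>0$ and $x({>}e)\ge q(m)$. Move the piece on $e$ to the next worse edge of $j$, merging it with any piece already there. This gives an assignment $x'\preceq x$ with $x'\ne x$.

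Only $e$ can have become open, and only $e$ has lost allocation. So any edge blocking $x'$ is $e$ itself or an edge $f$ that $m$ ranks below $e$. But for each of these edges the sum in the blocking condition is at least $x'({>}e)=x({>}e)\ge q(m)$. Hence $x'$ is stable, contrary to the choice of $x$.\qed
\end{proof}

For unsplit jobs, $x^*$ is therefore the machine-optimal assignment of \cite{CD}, which is shown there to be job-pessimal among the relaxed stable ones. The lemma also lets us read congestion as the price of added capacity.

\begin{corollary}\label{cor:cap}
Suppose that every job follows a splitting rule and that $x$ is a job-pessimal stable assignment. Then $\gamma(x)$ is the least total increase of machine capacities after which a congestion-free stable assignment exists.
\end{corollary}

\begin{proof}
An assignment that is stable and congestion-free for capacities $q'\ge q$ is stable for $q$, with congestion at most $\sum_m(q'(m)-q(m))$. So the increase is at least $\gamma(x)$.

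Conversely, put $q'(m)=\max\{q(m),x(m)\}$. If $e\in E(m)$ is open, then $x({\ge}e)\ge q(m)$. Since $x$ is relaxed, no edge below $e$ carries anything. Thus $x({\ge}e)=x(m)=q'(m)$, and $x$ is stable for $q'$.\qed
\end{proof}

Lists that are too long to write down can be handled one job at a time. A \emph{local query} specifies a job $j$ and a vector $d\in\mathbb{R}^{E(j)}_{\ge0}$. It returns the worst $y\in\mathcal B_j$ with $\min\{\hat y,d\}\le y$ coordinatewise, together with $\hat y$. This is the job-pessimal solution when $j$ is the only job and each edge $e$ leads to its own machine of capacity $d(e)$.

\begin{corollary}
If all bundles are integral with entries at most $Q\ge1$, then $x^*$ can be computed with $O(|J||E|Q)$ local queries.
\end{corollary}

\begin{proof}
Start with $x^0=0$, whose request is obtained by querying $d=0$. Given $x^t$, put $d^t(e)=\max\{0,q(m)-\hat x^t({>}e)\}$ for $e\in E(m)$, and let $x^{t+1}$ consist of the answers of all jobs to $d^t$.

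A better assignment gives a larger $d$, and a larger $d$ gives weakly better answers. Each $x^*_j$ satisfies the query condition for the vector $d$ formed from $x^*$, by Lemma~\ref{lem:surplus}(a). Induction now gives $x^t\preceq x^{t+1}\preceq x^*$. The integral vector $\hat x^t$ can decrease at most $|E|Q$ times. When $\hat x^{t+1}=\hat x^t$, we have $d^{t+1}=d^t$, so $C(\hat x^{t+1})\le x^{t+1}$. Then $x^{t+1}$ is stable and equals $x^*$.\qed
\end{proof}

\section{Splitting Algorithms}\label{sec:split}

We now let job $j$ be cut into at most $k(j)$ pieces, each of size at least $\ell(j)$, where $1\le k(j)\le\infty$ and $0\le\ell(j)\le q(j)$. Piece sizes are otherwise arbitrary reals, and there are no edge capacities. As an example, take one job of size $3$ with $\ell=0$ and three machines of capacity $1$. The least congestion of a stable assignment is $2$, $1$ and $0$ for $k=1$, $2$ and $3$.

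\begin{theorem}\label{thm:split}
For any piece limits $k(j)$ and minimum piece sizes $\ell(j)$, a job-pessimal stable assignment exists and can be computed in $O(|E|\log|V|)$ time. It is relaxed, and it has minimum total congestion among all stable assignments that obey these constraints.
\end{theorem}

\subsection{Shifts, Splits and Merges}

Initially every job lies in one piece on the dummy machine. The \emph{proposal edge} $p(m)$ of a machine $m\in M$ is its best open edge, if it has one. The machine is \emph{active} if $p(m)$ exists and its \emph{deficit} $\delta(m)=q(m)-x(m)$ is positive.

Let $m$ be active, and write $e=p(m)=jm$, $r=r(j)$ and $\ell=\ell(j)$. Exactly one of the following \emph{steps} applies at $m$.
\begin{description}
\item[Shift.] If $x(e)>0$ and $x(r)>\ell$, move any amount $\varepsilon$ with $0<\varepsilon\le\min\{\delta(m),x(r)-\ell\}$ from $r$ to $e$.
\item[Split.] If $x(e)=0$, the job has fewer than $k(j)$ pieces, and $x(r)\ge2\ell$, move the amount $\max\{\ell,\min\{\delta(m),x(r)/2\}\}$ from $r$ to $e$.
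\item[Merge.] Otherwise, let $P$ consist of $e$ and all edges other than $r$ that carry a piece of $j$. Move all of $x(r)$ to the edge $g\in P$ that $j$ likes least.
\end{description}
Each step produces a permitted bundle and moves allocation from $r(j)$ to an open edge. Hence $r(j)$ never gets worse, and a closed edge stays closed and never gains allocation.

Note that a merge may give nothing to the machine that proposed. Sending the piece to the worst edge of $P$ is what keeps the assignment below every stable one.

\begin{clm}\label{cl:stable}
No machine ever holds a piece on an edge that it ranks below one of its open edges. If no machine is active, then $x$ is stable.
\end{clm}

\begin{proof}
An empty edge at $m$ gains allocation only when it is $p(m)$. All better edges at $m$ are then closed, and they stay closed. This proves the first statement. If no machine is active, every open edge $e\in E(m)$ therefore has $x({\ge}e)=x(m)\ge q(m)$.\qed
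\end{proof}

\begin{clm}\label{cl:below}
For every stable assignment $x'$, we have $x\preceq x'$ after any sequence of steps.
\end{clm}

\begin{proof}
We maintain the invariant
\begin{equation}\label{eq:inv}
x(f)\le x'(f)\quad\text{for every edge $f$ that is open in $x'$},
\end{equation}
which holds initially. We first draw some consequences from it. Let $r'(j)$ be the refusal edge of $j$ in $x'$.

The edges better than $r'(j)$ carry less than $q(j)$ in $x'$, and hence also in $x$. So $r(j)$ is equal to $r'(j)$ or worse. If it is worse, then $x_j\prec x'_j$. If it is equal, then (\ref{eq:inv}) gives $x(r(j))\ge x'(r(j))$, with equality only if $x_j=x'_j$. In both cases $x_j\preceq x'_j$, and $x'(f)\le x(f)$ on every edge $f$ of $j$ that is closed in $x$.

Now consider a step at $m$. All edges that $m$ prefers to $e=p(m)$ are closed in $x$. If $e$ is open in $x'$, the stability of $x'$ therefore gives
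\begin{equation}\label{eq:demand}
x'(e)\ \ge\ q(m)-x'({>}e)\ \ge\ q(m)-x({>}e)\ \ge\ x(e)+\delta(m).
\end{equation}
In particular $x'(e)$ is then positive, and so at least $\ell$. It follows that shifts and splits preserve (\ref{eq:inv}).

For a merge, it suffices to show that $g$ is not open in $x'$. Suppose that it is. Then all edges of $P$ are open in $x'$. By (\ref{eq:inv}) and (\ref{eq:demand}), each of them carries a piece in $x'$. There is a further piece on $r'(j)\notin P$, so $x'(P)\le q(j)-\ell$. Also $x(P)=q(j)-x(r)$. Since the step is a merge, one of three cases holds.
\begin{itemize}
\item $x(e)>0$ and $x(r)=\ell$. Then $x'(P)\ge x(P)+\delta(m)>q(j)-\ell$.
\item $x(e)=0$ and $j$ has $k(j)$ pieces. Then $|P|=k(j)$, so $j$ has more than $k(j)$ pieces in $x'$.
\item $x(e)=0$ and $x(r)<2\ell$. Then $x'(P)\ge x(P)+\ell>q(j)-\ell$.
\end{itemize}
Each case is a contradiction.\qed
\end{proof}

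\subsection{Augmenting along Paths and Cycles}

Single shifts can be very small, so we perform them in batches. Define a digraph $D$ on the jobs and machines, including the dummy, as follows.
\begin{itemize}
\item A machine $m$ has an arc along $p(m)$ if $x(p(m))>0$ and $x(m)\le q(m)$.
\item A job $j$ has an arc along $r(j)$ if its \emph{residual} $x(r(j))-\ell(j)$ is positive.
\end{itemize}
Each vertex has at most one outgoing arc. A shift applies at an active machine exactly when the machine has an arc and the head of that arc has one too.

To \emph{push} $\varepsilon$ along a path or cycle of $D$, we add $\varepsilon$ on its machine arcs and subtract $\varepsilon$ on its job arcs. Consider a simple path from an active machine $m$ to another machine, with $\varepsilon$ at most $\delta(m)$ and at most every residual on the path. This push is a sequence of shifts. Indeed, each shift leaves the next inner machine with deficit at least $\varepsilon$, and it does not disturb the later arcs because the jobs on the path are distinct.

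Likewise, pushing at most the least residual around a cycle through an active machine $t$ is a finite sequence of shifts. We go around the cycle repeatedly, moving at most $\delta(t)$ per lap, and each lap restores all loads.

The algorithm performs the following \emph{round} as long as there is an active machine $m$.
\begin{enumerate}
\item If the step at $m$ is a split or a merge, perform it and end the round. Otherwise follow the arcs of $D$ from $m$.
\item If this walk ends, let $t$ be its last machine. Push from $m$ to $t$ the largest amount allowed by $\delta(m)$, by the residuals and, if $t$ is overloaded, by $x(t)-q(t)$. If no residual has dropped to zero and $t$ is now active, perform the step at $t$.
\item If the walk enters a cycle, let $t$ be any machine on the cycle. If $t\ne m$, push from $m$ to $t$ the largest amount allowed by $\delta(m)$ and the residuals. If no residual has dropped to zero, then $t$ is active, and we push the least residual around the cycle.
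\end{enumerate}
The final step in case 2 is a split or a merge. To see this, note that if $t$ is active after the push, then it was not overloaded before. So the walk ended because $p(t)$ was empty or its job had no arc, and the push changed neither fact.

\begin{clm}\label{cl:rounds}
The algorithm terminates after $O(|E|)$ rounds.
\end{clm}

\begin{proof}
Each edge receives a split at most once, since it then stays positive as long as it is open. A refusal edge never gains allocation, so each edge is emptied by a merge at most once, and its residual drops to zero at most once. Hence $O(|E|)$ rounds contain one of these events.

Every other round is of type 2 and leaves $t$ inactive. It either brings an overloaded $t$ down to its capacity or makes $m$ inactive. A machine becomes overloaded only through a split or a merge, so the first outcome occurs $O(|E|)$ times. The second outcome reduces the number of active machines. This number starts at no more than $|M|$, and it rises by at most two in each of the $O(|E|)$ rounds already counted.\qed
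\end{proof}

\begin{clm}\label{cl:time}
All rounds together take $O(|E|\log|V|)$ time.
\end{clm}

\begin{proof}
We use dynamic trees \cite{ST}. They maintain a rooted forest with values on its arcs, and support each of the following in $O(\log|V|)$ amortized time: linking, cutting, rerooting, finding a parent or a root, reading a value, and finding the minimum on a path to the root or adding a constant along it.

Our forest contains all job arcs of $D$ and some machine arcs. One copy stores the residuals, with value $\infty$ on machine arcs. A second copy stores the allocations on machine arcs. Loads are stored explicitly, since a push changes them only at the ends of its path.

To follow the walk from $m$, we find the root of its tree. While the root has an arc of $D$ into a different tree, we link that arc and repeat. If the final root has no arc, we are in case 2. The machine $t$ is then the root or the vertex just before it, which can be found by temporarily rerooting at $m$. Otherwise the root is a machine whose arc leads back into its own tree, and we use it as $t$ in case 3. Each push, and the detection of each zero residual, takes $O(1)$ tree operations.

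When an arc leaves $D$, we cut it. When a job acquires a new arc to a machine $m'$, we first cut the arc leaving $m'$ if it is in the forest, and then link the job arc. This cannot create a cycle.

An edge leaves $D$ at most once as a job arc. It also leaves at most once as a machine arc, because it stays until it closes. Indeed, by Claim~\ref{cl:stable} a machine $m$ gains allocation only on $p(m)$, and it becomes overloaded only by a split, which requires $p(m)$ to be empty, or by a merge, which closes $p(m)$. Thus there are $O(|E|)$ cuts, and hence $O(|E|)$ links.

Finally, the pointers $r(j)$ and $p(m)$ move in one direction along their lists. The edge $g$ of a merge is found by the same scan that advances $r(j)$. All these scans take $O(|E|)$ time.\qed
\end{proof}

By Claims~\ref{cl:stable}--\ref{cl:time}, the algorithm finds a job-pessimal stable assignment within the stated time. Lemmas~\ref{lem:surplus} and~\ref{lem:relaxed} complete the proof of Theorem~\ref{thm:split}. By Corollary~\ref{cor:cap}, the same algorithm finds the least total capacity increase that permits a feasible stable allocation with the given limits on pieces.

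\section{Minimum-Cost Stable Assignments}\label{sec:cost}

The job-pessimal solution is the least congested, but it is also the worst for every job. We now give each bundle $y\in\mathcal B_j$ an arbitrary cost $w_j(y)$ and minimize $\sum_j w_j(x_j)$ subject to a congestion budget. Minimum-cost stable matching is polynomial in the classical model \cite{ILG} and NP-hard for general path-independent choice functions \cite{EF}. In our model the complexity depends on the budget.

\begin{theorem}\label{thm:cost}
Consider a size-monotone instance with explicitly listed integral bundles and integral capacities. For any integer $K\ge0$, we can find a minimum-cost stable assignment with $\gamma(x)\le K$, or report that no stable assignment meets this budget, in $O(N^{K+3})$ time. For $K=0$, integrality is not needed.
\end{theorem}

\subsection{Lattices of Constant Surplus}

For $s\ge0$, let $L_s$ be the set of assignments $x$ with $\sigma(x)=s$. These sets partition the stable assignments.

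\begin{lemma}\label{lem:lattice}
Let $x,x'\in L_s$. Giving each job the worse of its two bundles yields a member of $L_s$, and so does giving each job the better one.
\end{lemma}

\begin{proof}
Let $z$ be the first of these assignments. It lies below both $x$ and $x'$, and agrees with one of them at each job. Lemma~\ref{lem:surplus}(b) gives $\sigma(z)\ge s$, while Lemma~\ref{lem:surplus}(c) gives $\Phi(z)\le|s|$. Hence $\sigma(z)=s$. For the second assignment both inequalities are reversed, with the same conclusion.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:cost}]
The surplus of a stable assignment with $\gamma(x)\le K$ is a nonnegative integral vector $s$ with $|s|\le K$. There are at most $(|E|+1)^K\le N^K$ such vectors. For $K=0$ the only one is $s=0$, whatever the data. It suffices to optimize over each $L_s$ in $O(N^3)$ time.

For each pair $(j,y)$ with $y\in\mathcal B_j$, run the ascending algorithm with target $s$, starting with bundle $y$ for $j$ and zero for all other jobs. Suppose that some $x'\in L_s$ has $x'_j\succeq y$. By Claim~\ref{cl:least}, the output $x$ satisfies $x\preceq x'$ and $\sigma(x)\ge s$. Lemma~\ref{lem:surplus}(c) then forces $\sigma(x)=s$. So the output is the least member of $L_s$ that gives $j$ a bundle at least as good as $y$, and we denote it by $x^{j,y}$. If the run fails or its output is not in $L_s$, there is no such member, and we call $(j,y)$ \emph{forbidden}.

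Encode an assignment $x$ by the set $I(x)=\{(j,y):y\preceq x_j\}$. A set $I$ of pairs encodes a member of $L_s$ if and only if
\begin{itemize}
\item it contains every pair $(j,0)$ and no forbidden pair, and
\item it contains $I(x^{j,y})$ whenever it contains $(j,y)$.
\end{itemize}
These conditions are necessary by the minimality of $x^{j,y}$. Conversely, they imply that $I$ is the union of the sets $I(x^{j,y})$ over $(j,y)\in I$. This union encodes a member of $L_s$ by Lemma~\ref{lem:lattice}.

Give $(j,0)$ the weight $w_j(0)$. Give every other pair $(j,y)$ the weight $w_j(y)-w_j(y^-)$, where $y^-$ is the predecessor of $y$. The weight of $I(x)$ is then the cost of $x$. We are left with finding a minimum-weight closed set in a digraph on at most $N$ vertices, some of them forced or forbidden. This is one minimum cut computation \cite{Picard}, which takes $O(N^3)$ time.\qed
\end{proof}

\subsection{Hardness Results}

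\begin{theorem}\label{thm:hard}
The following hold even if every bundle uses at most one edge.
\begin{enumerate}
\item[(a)] For unsplit jobs of sizes $1$ and $2$ and costs in $\{0,1\}$, the problem of Theorem~\ref{thm:cost} is NP-hard and W[1]-hard with parameter $K$. Under ETH it cannot be solved in time $f(K)N^{o(K)}$ for any computable $f$. This is so even if $K$ is the minimum total congestion, and also if only relaxed assignments are allowed.
\item[(b)] For unsplit jobs, it is NP-complete to decide whether some stable assignment overloads no machine of a given set. Hence minimizing weighted congestion is NP-hard, even with weights in $\{0,1\}$.
\item[(c)] Without size-monotonicity, it is NP-complete to decide whether a congestion-free stable assignment exists.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership in NP is clear for (b) and (c). We reduce from \textsc{Multicolored Clique}. The input is a graph $H$ whose vertices are partitioned into $K\ge2$ independent sets, and the question is whether $H$ has a clique with one vertex in each set. This problem is NP-hard and W[1]-hard, and under ETH it has no $f(K)|V(H)|^{o(K)}$ algorithm \cite[Chapters 13 and 14]{Cygan}.

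Call the vertices and edges of $H$ \emph{items}. They fall into $K$ vertex classes and $\binom K2$ edge classes, one for each pair of vertex classes. For each class $W$ and each item $g\in W$ we create the following jobs and machines. Lists run from best to worst, and unspecified orders are arbitrary.
\[
\begin{array}{c|c|l@{\qquad}c|c|l}
\text{job}&\text{size}&\text{list}&\text{machine}&\text{capacity}&\text{list}\\\hline
\alpha_g&2&b_g,\ a_g & a_g&2&\alpha_g,\ [u_v,u_w],\ \beta_g,\ u_g\\
\beta_g&1&a_g,\ b_g & b_g&1&\beta_g,\ \alpha_g\\
u_g&1&a_g,\ [a_e:e\ni g],\ m_W & m_W&|W|+1&(u_g:g\in W),\ z_W\\
z_W&2&m_W&&&
\end{array}
\]
The bracket in the list of $u_g$ is present only if $g$ is a vertex. The bracket in the list of $a_g$ is present only if $g=vw$ is an edge. We say that $u_g$ \emph{leaves} if it is not assigned to its class machine $m_W$.

Three facts hold for this instance and for each variant below.
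\begin{enumerate}
\item[(i)] Every stable assignment assigns all the jobs in the table. On the last machine of a job's list, the better jobs have total size less than the capacity, so an unassigned job would block there.
\item[(ii)] If $e=vw$ and a stable assignment does not put $\alpha_e$ on $a_e$, then both $u_v$ and $u_w$ leave. Otherwise one of them has an open edge to $a_e$, where better jobs occupy at most one of the two units.
\item[(iii)] Let $T$ be a set of items that contains both ends of each of its edges. Let $x_T$ give the jobs $\alpha_g,\beta_g,u_g$ their first choices if $g\in T$ and their last choices otherwise, and put each $z_W$ on $m_W$. Then none of the jobs in the table blocks $x_T$. Each of their open edges leads to a machine $a_g$ or $b_g$ with $g\notin T$, and that machine is filled by its favorite job.
\end{enumerate}

For (a), delete $m_W$ and $z_W$ for every edge class $W$. For every edge $e$, delete $u_e$, and raise both the size of $\beta_e$ and the capacity of $b_e$ to $2$. Placing $\alpha_e$ on $a_e$ costs $1$ for each edge $e$, and everything else is free.

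The total size of the jobs now exceeds the total capacity by $K$. By (i), a stable assignment has congestion at least $K$, with equality exactly when no machine is below capacity. The assignment $x_\emptyset$ attains $K$. In any stable assignment of congestion $K$, at most one job $u_v$ leaves each class machine. By (ii), a cost of at most $|E(H)|-\binom K2$ then yields a multicolored clique.

Conversely, let $T$ consist of the vertices and edges of such a clique. Then $x_T$ is stable and has cost $|E(H)|-\binom K2$. Each of the $K$ machines $b_v$ with $v\in T$ holds a single job and is overloaded by one. All other machines are exactly full. So $x_T$ is relaxed and has congestion $K$, which proves (a).

For (b), return to the instance in the table. For each vertex class $W$, add a job $h_W$ of size $|W|+2$ that accepts only $m_W$ and is ranked last there. The given set consists of all machines $a_g$ and $m_W$. If $T$ comes from a clique, then $x_T$ fills all these machines exactly, and it is stable with the jobs $h_W$ unassigned.

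Conversely, let $x$ be stable and overload none of these machines. For a vertex class $W$, the job $h_W$ is too large to be assigned. The other jobs must therefore fill $m_W$, so at most one $u_v$ leaves it. For an edge class $W$, some $u_e$ must leave, since otherwise $m_W$ has load $|W|+2$ by (i). This job is on $a_e$, so $\alpha_e$ is not. By (ii), the jobs of both ends of $e$ leave. Thus exactly one vertex job leaves each vertex class, and the corresponding vertices are pairwise adjacent.

For (c), take the instance of (b), and let each $\alpha_g$ have size $1$ on $b_g$ while keeping size $2$ on $a_g$. For a clique, $x_T$ is now congestion-free. The converse direction is unchanged.\qed
\end{proof}

\end{document}
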